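# A Feasible Algorithm with the Optimal Trade-Off Between Convergence Rate and Number of Ascents in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The iterates of a descent method are monotone, but the trial points at which it evaluates the objective usually are not. In this paper, we determine how the best possible convergence rate depends on the number of *ascents*, that is, evaluations whose value exceeds the best value found earlier. The objective is convex with an \(L\)-Lipschitz \(p\)th derivative, the feasible set is closed, convex and known, and the initial level set lies within distance \(R\) of a minimizer. For all \(p\ge1\) and \(0\le b\le N\), we give an algorithm that makes at most \(N\) evaluations of order \(p\), all at feasible points, has at most \(b\) ascents, and attains the error
\[
O\big(LR^{p+1}N^{-p}(b+1)^{-(p+1)/2}\big).
\]
In dimension at least \(2N+1\), no deterministic method improves this bound by more than a factor depending on \(p\). Hence the unaccelerated gradient, cubic Newton and tensor rates are optimal among deterministic methods without ascents, and full acceleration forces, in the worst case, a constant fraction of the evaluations to be ascents.

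**Keywords**—Feasible descent algorithm, Convex optimization, Acceleration, Tensor method, Oracle complexity.

## 1. INTRODUCTION

Feasible descent methods are designed so that every new iterate is feasible and at least as good as the previous one. Whether this is compatible with fast convergence is an old question. In [1,2], monotonicity is relaxed in order to admit fast steps. In [3], Panier and Tits obtained superlinear convergence without relaxing it, and in [4], Jian and Tang did so without strict complementarity. They proved that the first trial point of their curve search is eventually always accepted. This is a local property, and over a whole run most trial points may be discarded: the first test in [4] takes 1797 objective evaluations for 60 iterations. It is natural to ask whether unsuccessful trials are necessary for fast global convergence, and if so, how many.

For convex problems with a Lipschitz \(p\)th derivative, two global rates are known. The gradient method, the cubic Newton method [5] and the basic tensor method [6] never evaluate a worse point, and their error after \(N\) evaluations is \(O(N^{-p})\). Accelerated methods reach \(O(N^{-(3p+1)/2})\), see [7–10], and this is optimal for deterministic methods [11,12]. In [13], Beck and Teboulle made the iterates of an accelerated method monotone, but their method still evaluates the objective at other points, whose values are not controlled. Long gradient steps, which need not decrease the objective, give intermediate rates [14], and lower bounds for prescribed step sizes are proved in [15,16]. We know of no earlier bound for general methods in terms of the number of ascents.

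In this paper, we show that for deterministic methods in high dimension, with a known convex feasible set and level-set radius \(R\), the optimal worst-case error with \(N\) evaluations and at most \(b\le N\) ascents is
\[
\Theta\left(\frac{LR^{p+1}}{N^{p}\,(b+1)^{(p+1)/2}}\right), \tag{1.1}
\]
with constants depending only on \(p\). Thus the optimal exponent \((3p+1)/2\) splits into a part \(p\), due to the evaluations, and a part \((p+1)/2\), due to the ascents. For first-order methods, accuracy \(\varepsilon\) requires the product \(N(b+1)\) to be of order \(LR^2/\varepsilon\). For second-order methods, the error is of order \(LR^3/(N^2(b+1)^{3/2})\). Feasibility of all evaluated points costs nothing in (1.1).

The algorithm borrows the two-sequence form of accelerated proximal methods [8,17], the hybrid projection–proximal step of Solodov and Svaiter [18], and the reflected point used in [19]. Its serious and null iterations and its distance argument come from bundle and level methods, see [20]. The dissipation in Section 3 resembles Hessian-driven damping [21]. The new elements are that the momentum point moves only after an insufficient decrease, that the total curvature met along the path is then small, and that this makes almost every evaluated value predictable. The lower bound uses a resisting oracle and a chain function as in [11,12], but the links of the chain have a slack that is chosen adaptively.

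## 2. ALGORITHM AND ITS PROPERTIES

We consider the problem
\[
\min f(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: f_i(x)\le0,\ i\in I\}, \tag{2.1}
\]
with a given starting point \(u^0\in X\). An integer \(p\ge 1\) is fixed, norms are Euclidean, and \(t_+=\max\{t,0\}\).

**ASSUMPTION A1.** The set \(X\) is closed and convex. The function \(f\) is convex and \(p\) times differentiable on \(\mathbb R^n\), and \(\|D^pf(x)-D^pf(y)\|\le L\|x-y\|\) for all \(x,y\), where \(L>0\).

**ASSUMPTION A2.** There are a minimizer \(x^*\), with value \(f^*\), and \(R>0\) such that \(\|x-x^*\|\le R\) whenever \(x\in X\) and \(f(x)\le f(u^0)\).

An *evaluation* at a point returns \(f\) and its derivatives up to order \(p\). A *method* knows \(X,L,R\) and the result of the evaluation at \(u^0\). It deterministically chooses at most \(N\) further points \(u^1,u^2,\dots\in X\) and evaluates them one after another. Other computations, including those with the constraints, are not counted. The evaluation at \(u^k\) is an *ascent* if
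\[
f(u^k)>\min_{j<k}f(u^j).
\]
The *error* of the method is \(\min_kf(u^k)-f^*\).

Assumptions A1 and A2 hold throughout Sections 2–4. The letter \(C\) denotes positive constants that depend only on \(p\). For \(x\in X\), put \(\partial F(x)=\nabla f(x)+N_X(x)\), where \(N_X\) is the normal cone. Then
\[
f(u)\ge f(x)+h^T(u-x),\qquad u\in X,\ h\in\partial F(x). \tag{2.2}
\]

Let \(P_y\) be the Taylor polynomial of \(f\) of degree \(p\) at \(y\), and define
\[
\Omega_y(u)=P_y(u)+\frac{3pL}{(p+1)!}\|u-y\|^{p+1},\qquad e_y(u)=\nabla\Omega_y(u)-\nabla f(u).
\]
Write \(s=u-y\) and \(e=e_y(u)\). The Taylor remainders of \(f\) and \(\nabla f\) are at most \(L\|s\|^{p+1}/(p+1)!\) and \(L\|s\|^p/p!\). Hence
\[
\frac{L}{p!}\|s\|^{p+1}\le\Omega_y(u)-f(u)\le2L\|s\|^{p+1}, \tag{2.3}
\]
\[
\|e\|\le4L\|s\|^p,\qquad e^Ts\ge\tfrac12\|e\|\,\|s\|,\qquad e\ne0\ \text{ if }s\neq0. \tag{2.4}
\]
The function \(\Omega_y\) is convex by [6], so all subproblems below are convex, although the proofs use only global optimality of their solutions.

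A *basic step* from an evaluated point \(x\in X\) computes a minimizer \(x^+\) of \(\Omega_x\) over \(X\) and evaluates it. The following facts are standard [5,6].

**PROPOSITION 2.1.**

(i) A basic step satisfies \(f(x^+)\le f(x)-(L/p!)\|x^+-x\|^{p+1}\) and \(-e_x(x^+)\in\partial F(x^+)\).

(ii) After \(k\ge1\) basic steps from \(u^0\), the error is at most \(2(p+1)^{p+1}LR^{p+1}/k^p\).

**PROOF.** Part (i) follows from (2.3), \(\Omega_x(x^+)\le\Omega_x(x)=f(x)\) and the optimality condition.

For (ii), let \(\gamma_k\) be the error after \(k\) steps. Comparison with \(x+t(x^*-x)\) gives
\[
\gamma_{k+1}\le(1-t)\gamma_k+2LR^{p+1}t^{p+1},\qquad 0\le t\le 1.
\]
Take \(t=(p+1)/(k+p+1)\) and \(A_k=k(k+1)\cdots(k+p)\). Then \(A_{k+1}\gamma_{k+1}\le A_k\gamma_k+2(p+1)^{p+1}LR^{p+1}\), and summation proves (ii). ∎

For \(p\ge2\), the Hessian of \(f\) may be arbitrarily large. The next lemma replaces a bound on it.

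**LEMMA 2.1.** Let \(\beta(u)=f(u)-f(x)-\nabla f(x)^T(u-x)\). Then, for all \(v\) and \(|\tau|\le8\),
\[
\beta(x+\tau v)\le C\big(\beta(x+v)+L\|v\|^{p+1}\big).
\]

**PROOF.** The function \(\tau\mapsto\beta(x+\tau v)\) is convex, nonnegative and zero at \(0\). So it lies between \(0\) and \(\beta(x+v)\) on \([0,1]\). On \([-8,8]\), it differs from its Taylor polynomial of degree \(p\) by at most \(CL\|v\|^{p+1}\). The maximum norms over \([0,1]\) and \([-8,8]\) are equivalent on polynomials of degree at most \(p\), which gives the claim. ∎

The main algorithm halves a bound on the error. It has real parameters \(M\ge K\ge2\), which will control the numbers of evaluations and ascents. Put
\[
\theta=\frac1M,\quad r=\frac{R}{M\sqrt K},\quad\delta=\frac{Lr^{p+1}}{\eta},\quad\lambda=\frac{\delta}{r^2},\quad
\varepsilon=4M\delta=\frac4\eta\,\frac{LR^{p+1}}{M^pK^{(p+1)/2}}. \tag{2.5}
\]
The number \(\eta\in(0,1/16]\) depends only on \(p\) and is fixed in the proof of Lemma 3.2. Until then, the constants \(C\) do not depend on \(\eta\). Note that
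\[
Lr^{p-1}=\eta\lambda,\qquad\lambda\theta^2R^2=K\delta,\qquad\theta\varepsilon=4\delta.
\]

The following operation computes an approximate proximal point of a center \(c\), starting from a guess \(y\in X\).

**PROXIMAL OPERATION P\((c,y)\).**

STEP 1. Set \(w=y\).

STEP 2. Evaluate at \(w\). Let \(\tilde w\) minimize \(\Omega_w(u)+\frac\lambda2\|u-c\|^2\) over \(X\). If \(\|\tilde w-w\|\le r\), return \(x^+=\tilde w\) and the model \(\Omega_w\).

STEP 3. Evaluate at \(\tilde w\). Replace \(w\) by its projection onto \(\{u\in X:e_w(\tilde w)^T(u-\tilde w)\ge0\}\), and go to Step 2.

The returned point is not evaluated by this operation.

**PROPOSITION 2.2.** Operation P terminates. Let \(w\) be its last base point, \(e=e_w(x^+)\) and \(t=\|x^+-y\|\). Then the following hold.

(i) \(\lambda(c-x^+)-e\in\partial F(x^+)\), and
\[
\|x^+-w\|\le\min\{r,4t\},\qquad\|e\|\le4\eta\lambda\min\{r,4t\},\qquad0\le\Omega_w(x^+)-f(x^+)\le2\eta\delta.
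\]

(ii) At most \(1+32t^2/r^2\) points are evaluated. They lie in \(X\), within distance \(8t\) of \(x^+\). If \(t\le r/4\), only \(y\) is evaluated.

**PROOF.** Let \(w^\circ\) minimize \(f+\frac\lambda2\|\cdot-c\|^2\) over \(X\), and let \(\rho=\|y-w^\circ\|\). Consider any pass through Step 2, and put \(s=\tilde w-w\) and \(e=e_w(\tilde w)\). Optimality gives \(\lambda(c-\tilde w)-e\in\partial F(\tilde w)\). Since \(\lambda(c-w^\circ)\in\partial F(w^\circ)\), monotonicity yields
\[
e^T(w^\circ-\tilde w)\ge\lambda\|w^\circ-\tilde w\|^2. \tag{2.6}
\]
So \(w^\circ\) belongs to the set in Step 3. By (2.4), the distance from \(w\) to this set is at least \(\|s\|/2\). Consequently \(\|s\|\le2\|w-w^\circ\|\), and each execution of Step 3 decreases \(\|w-w^\circ\|^2\) by more than \(r^2/4\). Thus Step 3 is executed at most \(4\rho^2/r^2\) times, and always \(\|w-w^\circ\|\le\rho\) and \(\|s\|\le2\rho\).

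In the last pass, \(\|s\|\le r\), so \(\|e\|\le4\eta\lambda\|s\|\). By (2.6), \(\|x^+-w^\circ\|\le8\eta\rho\le\rho/2\), and therefore \(\rho\le2t\). All the assertions follow from these bounds and (2.3). ∎

**ALGORITHM A.**

STEP 0. INITIALIZATION. Starting from the best point evaluated so far, make basic steps until one has length at most \(r\). Let \(x^0\) be the last point. Set \(z^0=y^0=x^0\), \(\varphi_0=f(x^0)\) and \(k=0\).

STEP 1. PROXIMAL STEP. Set \(c^k=x^k+\theta(z^k-x^k)\). Run P\((c^k,y^k)\) to obtain \(x^{k+1}\) and a model \(\Omega^{k+1}\). Put
\[
g^{k+1}=\lambda(c^k-x^{k+1}),\qquad\varphi_{k+1}=\Omega^{k+1}(x^{k+1}).
\]

STEP 2. TEST. If \(\varphi_k-\varphi_{k+1}\ge2\delta+\|g^{k+1}\|^2/(2\lambda)\), call iteration \(k\) *serious* and set \(z^{k+1}=z^k\). Otherwise call it *null*, evaluate at \(x^{k+1}\), and set
\[
z^{k+1}=z^k-\frac{h^{k+1}}{4\lambda\theta},\qquad h^{k+1}=g^{k+1}-\nabla\Omega^{k+1}(x^{k+1})+\nabla f(x^{k+1}). \tag{2.7}
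\]

STEP 3. PREDICTION. Set \(k:=k+1\) and \(\hat y^k=2x^k-x^{k-1}\). Let \(y^k=\hat y^k+a^k\), where \(a^k\) solves
\[
\min_a\ \Omega^k(x^k+4a)-4(g^k)^Ta+\lambda\|a\|^2\quad\text{s.t.}\quad\hat y^k+a\in X,\ \ \|a\|\le r. \tag{2.8}
\]
If (2.8) is infeasible, let \(y^k\) be the projection of \(\hat y^k\) onto \(X\). Go to Step 1.

A stopping rule is added in Section 4. All evaluated points are feasible.

**REMARK.** The steps \(x^{k+1}-x^k\) can have length of order \(\sqrt K\,r\), while a model is reliable only within distance of order \(r\). So no model certifies that \(y^k\) is a descent. Problem (2.8) uses the old model only near \(x^k\), to correct the extrapolated point. Its role is similar to that of the correction against the Maratos effect in [3,4].

## 3. GLOBAL CONVERGENCE

In the analysis of Algorithm A, we suppose that the error at its start is at most \(2\varepsilon\). An integer \(T\ge0\) is called *admissible* if all values obtained before iteration \(T\) exceed \(f^*+\varepsilon\). In the lemmas, an admissible \(T\) is fixed.

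Define \(h^{k+1}\) by (2.7) in every iteration, and put \(e^{k+1}=g^{k+1}-h^{k+1}\). By Proposition 2.1(i) and (2.4), there is \(h^0\in\partial F(x^0)\) with \(\|h^0\|\le4\eta\lambda r\). Set \(e^0=0\), \(d^{-1}=0\), and for \(k\ge0\),
\[
d^k=x^{k+1}-x^k,\qquad\Delta^k=d^k-d^{k-1},\qquad t_k=\|x^{k+1}-y^k\|,
\]
\[
D_k=f(x^k)-f(x^{k+1}),\qquad B_k=(h^{k+1}-h^k)^Td^k.
\]
By Proposition 2.2, \(h^k\in\partial F(x^k)\), so \(B_k\ge0\), and
\[
\|e^{k+1}\|^2/\lambda\le16\eta^2\delta,\qquad\|e^{k+1}\|\le16\eta\lambda t_k. \tag{3.1}
\]
For a null iteration \(k<T\), put
\[
\omega_k=\delta+\frac{\|h^{k+1}\|^2}{8\lambda}+\frac{(-D_k)_+}{2}.
\]
Put \(\omega_k=0\) for the other \(k\in\{0,\dots,T\}\), and \(\omega_{-1}=\delta\).

**LEMMA 3.1.** We have \(\sum_{k=0}^T\omega_k\le2K\delta\). For \(0\le k<T\),
\[
D_k\ge\delta+\frac{\|h^{k+1}\|^2}{4\lambda}-2\omega_k, \tag{3.2}
\]
and \(D_k\le5\omega_k\) if iteration \(k\) is null.

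**PROOF.** Write \(h,e,g\) for \(h^{k+1},e^{k+1},g^{k+1}\). We have \(|D_k-(\varphi_k-\varphi_{k+1})|\le2\eta\delta\) and
\[
\tfrac12\|h\|^2-\|e\|^2\le\|g\|^2\le\tfrac54\|h\|^2+5\|e\|^2.
\]
With (3.1), the test in Step 2 gives (3.2) in a serious iteration. In a null iteration, (3.2) follows from the definition of \(\omega_k\), and the test gives
\[
D_k\le\tfrac52\delta+\tfrac58\|h\|^2/\lambda\le5\omega_k. \tag{3.3}
\]

Let \(k<T\) be null. The point \(x^{k+1}\) is evaluated, so (2.2) gives \(h^T(x^{k+1}-x^*)>\varepsilon\), as well as \(h^Td^k\ge-D_k\). Moreover,
\[
\theta(z^k-x^{k+1})=(h+e)/\lambda+(1-\theta)d^k,\qquad h^Te/\lambda\ge-\|h\|^2/(8\lambda)-\delta/8.
\]
Using \(\theta\varepsilon=4\delta\), \(\theta\le1/2\) and (3.3), we obtain
\[
\theta h^T(z^k-x^*)\ge4\delta+\frac{7\|h\|^2}{8\lambda}-\frac\delta8-(1-\theta)D_k\ge\omega_k+\frac{\|h\|^2}{8\lambda}.
\]
Therefore, by (2.7),
\[
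2\lambda\theta^2\big(\|z^k-x^*\|^2-\|z^{k+1}-x^*\|^2\big)=\theta h^T(z^k-x^*)-\frac{\|h\|^2}{8\lambda}\ge\omega_k.
\]
Summation and \(\|z^0-x^*\|\le R\) complete the proof. ∎

The next lemma is the central estimate. Its bound does not grow with the number of iterations. Put \(E_{-1}=\delta\) and
\[
E_k=B_k+\lambda\|\Delta^k\|^2+\lambda\theta\|d^{k-1}\|^2+\lambda t_k^2+\omega_k,\qquad0\le k\le T.
\]

**LEMMA 3.2.** If \(\eta\) is small enough, depending only on \(p\), then \(\sum_{k=-1}^TE_k\le CK\delta\), and
\[
\|h^{k+1}-h^k\|^2/\lambda\le C(E_{k-1}+E_k),\qquad0\le k\le T. \tag{3.4}
\]

**PROOF.** Let
\[
S=\sum_{k=0}^T\big(B_k+\lambda\|\Delta^k\|^2+\lambda\theta\|d^{k-1}\|^2\big),\qquad U=\lambda\sum_{k=0}^Tt_k^2.
\]
We bound each of these sums by means of the other.

**(A) A bound for \(S\).** Put \(j^0=h^0\). For \(k\ge1\), put \(j^k=h^k/4\) if iteration \(k-1\) is null, and \(j^k=0\) otherwise. Since \(-(h^k)^Td^{k-1}\le D_{k-1}\) for \(k\ge1\), Lemma 3.1 and the bound on \(h^0\) give
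\[
\|j^k\|^2/\lambda\le\omega_{k-1},\qquad-(j^k)^Td^{k-1}\le2\omega_{k-1},\qquad0\le k\le T. \tag{3.5}
\]
From \(g^{k+1}=\lambda\theta(z^k-x^k)-\lambda d^k\) and \(z^0=x^0\), we get, for all \(k\ge0\),
\[
h^{k+1}-h^k=-\lambda\Delta^k-\lambda\theta d^{k-1}-j^k-(e^{k+1}-e^k). \tag{3.6}
\]
Together with (3.1) and (3.5), this proves (3.4).

Multiply (3.6) by \(d^k\) and use
\[
2(\Delta^k)^Td^k=\|d^k\|^2-\|d^{k-1}\|^2+\|\Delta^k\|^2,\qquad2(d^{k-1})^Td^k\ge\|d^{k-1}\|^2-\|\Delta^k\|^2.
\]
With \(G_k=\frac\lambda2\|d^k\|^2+(e^{k+1})^Td^k\), the result is
\[
B_k+\frac\lambda4\|\Delta^k\|^2+\frac{\lambda\theta}2\|d^{k-1}\|^2\le G_{k-1}-G_k-(j^k)^Td^{k-1}+(e^k-j^k)^T\Delta^k.
\]
The last term is at most \(\frac\lambda8\|\Delta^k\|^2+4(\|e^k\|^2+\|j^k\|^2)/\lambda\). Also \(G_{-1}=0\) and \(-G_T\le\|e^{T+1}\|^2/(2\lambda)\). Summing, and using (3.1), (3.5) and Lemma 3.1, we obtain
\[
S\le C_aK\delta+C_a\eta^2U, \tag{3.7}
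\]
with an absolute constant \(C_a\).

**(B) A bound for \(U\).** We have \(t_0=\|\Delta^0\|\). Let \(1\le k\le T\), and note that \(\hat y^k+\Delta^k=x^{k+1}\in X\). If \(\|\Delta^k\|>r\), then \(\|y^k-\hat y^k\|\le\|\Delta^k\|\) in both cases of Step 3, so \(t_k\le2\|\Delta^k\|\).

Suppose now that \(\|\Delta^k\|\le r\). Then \(\Delta^k\) is feasible for (2.8). The distance from \(x^k+4\Delta^k\) to the base point of \(\Omega^k\) is at most \(\min\{5r,\,4t_{k-1}+4\|\Delta^k\|\}\). Since \(a^k-\Delta^k=y^k-x^{k+1}\), optimality of \(a^k\) and (2.3) give
\[
f(x^k+4a^k)+\lambda\|a^k\|^2\le f(x^k+4\Delta^k)+4(g^k)^T(y^k-x^{k+1})+C\lambda\|\Delta^k\|^2+C\eta\lambda t_{k-1}^2. \tag{3.8}
\]

Let \(\ell_k\) be the affine function tangent to \(f\) at \(x^k\), and let \(\beta_k=f-\ell_k\ge0\). Convexity of \(f\) and monotonicity of \(N_X\) give
\[
\beta_k(x^i)\le(h^i-h^k)^T(x^i-x^k),\qquad i\ge0. \tag{3.9}
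\]
In particular, \(\beta_k(x^{k-1})\le B_{k-1}\) and \(\beta_k(x^{k+1})\le B_k\). The midpoint of these two points is \(x^k+\Delta^k/2\). So convexity of \(\beta_k\) and Lemma 2.1 yield
\[
\beta_k(x^k+4\Delta^k)\le C\big(B_{k-1}+B_k+\lambda\|\Delta^k\|^2\big). \tag{3.10}
\]

Let \(n^k=h^k-\nabla f(x^k)\in N_X(x^k)\). The number \(B_k\) is the sum of the three nonnegative terms
\[
(\nabla f(x^{k+1})-\nabla f(x^k))^Td^k,\qquad(n^{k+1})^Td^k,\qquad-(n^k)^Td^k.
\]
As \(y^k\in X\) and \(g^k-\nabla f(x^k)=n^k+e^k\), it follows that
\[
(g^k-\nabla f(x^k))^T(y^k-x^{k+1})\le-(n^k)^Td^k+\|e^k\|t_k\le B_k+16\eta\lambda t_{k-1}t_k.
\]
Substitute \(f=\ell_k+\beta_k\) in (3.8), drop \(\beta_k(x^k+4a^k)\ge0\), and use the last inequality and (3.10). Since \(t_k\le\|a^k\|+\|\Delta^k\|\), we get
\[
\lambda t_k^2\le C\big(B_{k-1}+B_k+\lambda\|\Delta^k\|^2\big)+C\eta\lambda(t_{k-1}^2+t_k^2).
\]
Summing over all cases gives, with \(C_b\) depending only on \(p\),
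\[
U\le C_bS+C_b\eta U. \tag{3.11}
\]

Now fix \(\eta\le1/16\) with \(C_b\eta\le1/2\) and \(4C_aC_b\eta^2\le1\). Then (3.11) gives \(U\le2C_bS\), and (3.7) gives \(S\le2C_aK\delta\). With Lemma 3.1, the proof is complete. ∎

**THEOREM 3.1.** Suppose that Assumptions A1 and A2 hold and that Algorithm A starts with error at most \(2\varepsilon\). Then it reaches error at most \(\varepsilon\) within \(CM\) evaluations.

**PROOF.** Every basic step in Step 0, except the last, decreases \(f\) by at least \(\eta\delta/p!\). Since \(2\varepsilon=8M\delta\), there are at most \(CM\) such steps. If the target has not been reached by then, \(T=0\) is admissible.

For any admissible \(T\), we have \(\sum_{k<T}D_k\le2\varepsilon\), so Lemma 3.1 gives \(T\le8M+4K\). Hence there is a largest admissible \(T\), and the target is reached in iteration \(T\). By Proposition 2.2(ii), iteration \(k\le T\) makes at most
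\[
2+32E_k/\delta \tag{3.12}
\]
evaluations. Lemma 3.2 and \(K\le M\) finish the proof. ∎

## 4. NUMBER OF ASCENTS AND CONVERGENCE RATE

In this section, we show that at most \(CK\) of these evaluations are ascents. For \(0\le k<T\), put \(\bar E_k=E_{k-1}+E_k+E_{k+1}\). By Lemma 3.2, \(\sum_k\bar E_k\le CK\delta\).

**LEMMA 4.1.** Let \(1\le k<T\) and \(\bar E_k\le\delta/16\). Then \(y^k\) is the only point evaluated in iteration \(k\), and
\[
f(y^k)\le f(x^{k+1})+\frac{\|h^{k+1}\|^2}{16\lambda}+C\bar E_k. \tag{4.1}
\]

**PROOF.** We have \(\omega_k<\delta\), so iteration \(k\) is serious. Also \(t_k\), \(\|\Delta^k\|\) and \(\|\Delta^{k+1}\|\) are at most \(r/4\). The first assertion follows from Proposition 2.2(ii), and (3.8) and (3.10) apply.

By (3.9) and (3.4),
\[
\begin{aligned}
\beta_k(x^{k+2})&\le(h^{k+2}-h^k)^T(d^k+d^{k+1})\\
&=2B_k+2B_{k+1}+\big[(h^{k+1}-h^k)-(h^{k+2}-h^{k+1})\big]^T\Delta^{k+1}\le C\bar E_k.
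\end{aligned}
\]
Put \(W=2\Delta^k+\Delta^{k+1}\), so that \(x^{k+2}=x^k+2d^{k-1}+W\). Then \(x^k+W/3=(2x^{k-1}+x^{k+2})/3\). Convexity and Lemma 2.1 give
\[
\beta_k(x^k-2W)\le C\bar E_k.
\]

Next, we use the two identities
\[
y^k=\tfrac12x^{k+2}+\tfrac14(x^k-2W)+\tfrac14(x^k+4a^k),
\]
\[
x^{k+1}=\tfrac12x^{k+2}+\tfrac14(x^k-2W)+\tfrac14(x^k+4\Delta^k).
\]
Apply convexity of \(f\) to the first identity and bound \(f(x^k+4a^k)\) by (3.8). Then write \(f=\ell_k+\beta_k\) and collect the affine terms by the second identity. This gives
\[
\begin{aligned}
f(y^k)\le{}&\ell_k(x^{k+1})+\tfrac12\beta_k(x^{k+2})+\tfrac14\beta_k(x^k-2W)+\tfrac14\beta_k(x^k+4\Delta^k)+\|g^k\|t_k+C\bar E_k\\
\le{}&f(x^{k+1})+\|g^k\|t_k+C\bar E_k.
\end{aligned}
\]
Finally, \(\|g^k\|\le\|h^{k+1}\|+\|h^{k+1}-h^k\|+\|e^k\|\). So (3.1) and (3.4) give \(\|g^k\|t_k\le\|h^{k+1}\|^2/(16\lambda)+C\bar E_k\). ∎

**THEOREM 4.1.** Under the assumptions of Theorem 3.1, Algorithm A makes at most \(CK\) ascents up to the moment at which the error becomes at most \(\varepsilon\).

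**PROOF.** Step 0 makes no ascent, so we may suppose that the target is not reached there. Let \(T\) be the largest admissible integer. Put
\[
V_k=f(x^k)-\frac{\|h^k\|^2}{16\lambda}.
\]
By (3.2), (3.4) and \(\|h^k\|^2\le2\|h^{k+1}\|^2+2\|h^{k+1}-h^k\|^2\), we have, for \(0\le k<T\),
\[
V_{k+1}\le f(x^{k+1})+\frac{\|h^{k+1}\|^2}{16\lambda}\le V_k-\delta+C\bar E_k. \tag{4.2}
\]

One unexpectedly low value could turn many later evaluations into ascents, so a lower bound is also needed. By (2.2) and Proposition 2.2(ii), every point \(u\) evaluated in iteration \(k\le T\) satisfies
\[
f(u)\ge f(x^{k+1})-8t_k\|h^{k+1}\|\ge V_{k+1}-256E_k. \tag{4.3}
\]
Let \(\mu_k\) be the best value obtained before iteration \(k\), and let \(q_k=(V_k-\mu_k)_+\). Since \(\mu_0=f(x^0)\), we have \(q_0=0\). From (4.2) and (4.3),
\[
q_{k+1}\le(q_k-\delta)_++C\bar E_k=q_k-\min\{q_k,\delta\}+C\bar E_k.
\]
Therefore
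\[
\sum_{k<T}\min\{q_k,\delta\}\le CK\delta. \tag{4.4}
\]

Call iteration \(k\) *regular* if \(1\le k<T\), \(q_k\le\delta/2\) and \(\bar E_k\le c_0\delta\), where \(c_0\le1/16\) is a small constant depending on \(p\). A regular iteration evaluates only \(y^k\), and (4.1) and (4.2) give
\[
f(y^k)\le V_k-\delta+Cc_0\delta\le\mu_k-\delta/2+Cc_0\delta\le\mu_k.
\]
So it makes no ascent. By (4.4) and Lemma 3.2, at most \(CK\) of the iterations \(0,\dots,T\) are not regular. By (3.12) and Lemma 3.2, they make at most \(CK\) evaluations in total. ∎

Let \(C_1\) be a constant valid in Theorems 3.1 and 4.1. From now on, Algorithm A is stopped as soon as it has made \(\lceil C_1M\rceil\) evaluations or \(\lfloor C_1K\rfloor+1\) ascents. If its initial error is at most \(2\varepsilon\), its final error is then at most \(\varepsilon\).

**THEOREM 4.2.** For all integers \(N\ge1\) and \(0\le b\le N\), there is a method with the following property. On every problem satisfying Assumptions A1 and A2, it makes at most \(N\) evaluations, all at feasible points, has at most \(b\) ascents, and has error at most
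\[
\frac{C\,LR^{p+1}}{N^p(b+1)^{(p+1)/2}}.
\]

**PROOF.** Let \(c\in(0,1)\) be a small constant depending on \(p\). If \(cb<2\), make \(N\) basic steps and use Proposition 2.1.

Otherwise, put \(\gamma=2^{2/(3p+1)}\le\sqrt2\), and let \(J\ge0\) be the largest integer with \(cb\gamma^{-J}\ge2\). Make \(\lceil N/2\rceil\) basic steps. Then run Algorithm A for \(i=J,J-1,\dots,0\), with
\[
M_i=cN\gamma^{-i},\qquad K_i=cb\gamma^{-i}.
\]
We have \(M_i\ge K_i\ge2\), and the targets in (2.5) satisfy \(\varepsilon_i=2^i\varepsilon_0\). Since \(K_J<3\),
\[
\varepsilon_J\ge\frac4\eta\,3^{-(p+1)/2}\,\frac{LR^{p+1}}{(cN)^p}.
\]
So, for small \(c\), Proposition 2.1(ii) shows that the first run starts with error at most \(2\varepsilon_J\). By induction, the final error is at most \(\varepsilon_0\), which has the stated form.

The runs use at most \((C_1+1)cN/(1-\gamma^{-1})\) evaluations and \((C_1+1)cb/(1-\gamma^{-1})\) ascents. For small \(c\), these are at most \(N/3\) and \(b\). Here \(N\ge2\), so \(N/3\le\lfloor N/2\rfloor\), and the proof is complete. ∎

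## 5. OPTIMALITY OF THE TRADE-OFF

We now show that Theorem 4.2 cannot be improved. The hard problems have \(X=\mathbb R^n\), so permitting infeasible evaluations would not help.

**THEOREM 5.1.** There is \(c_p>0\), depending only on \(p\), with the following property. Let \(N\ge1\), \(0\le b\le N\), \(n\ge2N+1\), \(X=\mathbb R^n\) and \(u^0=0\). Suppose that a deterministic method makes at most \(N\) evaluations and at most \(b\) ascents on every such problem satisfying Assumptions A1 and A2 with given \(L\) and \(R\). Then, on one of these problems, its error is at least
\[
\frac{c_p\,LR^{p+1}}{N^p(b+1)^{(p+1)/2}}.
\]

**PROOF.** The proof has three parts.

**(A) The functions.** Let \(\kappa>0\), and put
\[
\sigma=\frac{R}{16N\sqrt{b+1}},\qquad\alpha=\kappa\sigma^p,\qquad\psi(x)=(\|x\|-R/4)_+^{p+1}.
\]
For orthonormal vectors \(v_1,\dots,v_j\) and numbers \(\tau_1,\dots,\tau_{j-1}\ge0\), define the convex function
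\[
H_j(x)=-\alpha v_1^Tx+\kappa\sum_{i<j}\big((v_i-v_{i+1})^Tx-\tau_i\big)_+^{p+1}+\kappa\psi(x).
\]

The map \(x\mapsto((v_i-v_{i+1})^Tx)_{i<j}\) has norm at most 2. So the \(p\)th derivative of the sum is Lipschitz with constant \(2^{p+1}(p+1)!\). The function \(\psi\) is of class \(C^p\) and vanishes for \(\|x\|\le R/4\). The \(i\)th derivative of the norm is bounded by \(C\|x\|^{1-i}\) for \(i\le p+1\), independently of \(n\). Hence, outside that ball, the chain rule gives
\[
\|D^{p+1}\psi(x)\|\le C\sum_{i=1}^{p+1}(\|x\|-R/4)^{p+1-i}\|x\|^{i-p-1}\le C.
\]
Thus every \(H_j\) satisfies Assumption A1 if \(\kappa=L/C\) with \(C\) large enough.

For \(\|x\|\ge R/2\), we have \(\psi(x)\ge(\|x\|/2)^{p+1}>\sigma^p\|x\|\), so \(H_j(x)>0=H_j(0)\). Hence the initial level set lies in the ball of radius \(R/2\), and Assumption A2 holds too.

**(B) The answers.** Start with \(j=1\), any unit vector \(v_1\) and \(\xi=0\), and answer at \(u^0\) according to \(H_1\). Throughout, \(\xi\) is the maximum of \(v_j^Tu\) over the points evaluated so far.

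When the method chooses \(u^k\), put \(\zeta=(v_j^Tu^k-\xi)_+\), and let \(\mu\) be the best value so far.

*Case 1: \(\zeta>0\) and \(H_j(u^k)+\kappa\zeta^{p+1}>\mu\).* Put \(\tau_j=\xi\). Choose a unit vector \(v_{j+1}\) orthogonal to \(v_1,\dots,v_j,u^1,\dots,u^k\), which is possible because \(n\ge2N+1\). Answer according to \(H_{j+1}\), and then set \(j:=j+1\), \(\xi:=0\) and \(\zeta_k=0\).

*Case 2: otherwise.* Answer according to \(H_j\), and set \(\xi:=\xi+\zeta\) and \(\zeta_k=\zeta\).

In Case 1, the argument of the new term is nonpositive at all earlier points. So this term vanishes there, together with its derivatives up to order \(p\). At \(u^k\) it equals \(\kappa\zeta^{p+1}\), so the evaluation at \(u^k\) is an ascent.

Consequently all answers agree with the final function \(f=H_J\), and the method makes at least \(J-1\) ascents on \(f\). By hypothesis, \(J\le b+1\).

**(C) The error.** Let \(\bar\mu\) be the final best value and \(\xi\) the final maximum. Put
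\[
Z=\sum_k\zeta_k=\sum_{i<J}\tau_i+\xi.
\]
If \(\zeta_k>0\), Case 2 applied, so the best value decreased by at least \(\kappa\zeta_k^{p+1}\). By Hölder's inequality,
\[
-\bar\mu\ge\kappa\sum_k\zeta_k^{p+1}\ge\kappa Z^{p+1}/N^p. \tag{5.1}
\]

On the other hand, let \(u\) be any evaluated point, and put \(s_i=(v_i-v_{i+1})^Tu-\tau_i\). Since \(v_J^Tu\le\xi\), we have \(v_1^Tu\le Z+\sum_{i<J}s_i\). Also \(-\alpha s+\kappa s_+^{p+1}\ge-\alpha\sigma\) for every real \(s\). As \(J-1\le N\), it follows that
\[
-\bar\mu\le\alpha(Z+N\sigma). \tag{5.2}
\]
By (5.1) and (5.2), the ratio \(\chi=Z/(N\sigma)\) satisfies \(\chi^{p+1}\le\chi+1\). So \(\chi\le2\), and \(\bar\mu\ge-3\alpha N\sigma\).

Finally, the point \(w=4N\sigma(v_1+\dots+v_J)\) has \(\|w\|\le R/4\), and \(f(w)=-4\alpha N\sigma\). Therefore
\[
\bar\mu-f^*\ge\alpha N\sigma=\frac{\kappa R^{p+1}}{16^{p+1}N^p(b+1)^{(p+1)/2}}.\qquad∎
\]

**REMARK.** A method may also return a point that it has not evaluated. Evaluating that point changes \(N\) and \(b\) by at most one, so the same lower bound holds with another constant.

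**COROLLARY 5.1.** Consider deterministic methods with \(N\) evaluations, for the problems satisfying Assumptions A1 and A2 in dimension \(n\ge2N+1\).

(i) With at most \(b\le N\) ascents, the optimal worst-case error is given by (1.1).

(ii) Among methods without ascents, the method of basic steps is optimal up to a factor depending on \(p\).

(iii) A method with worst-case error at most \(A\,LR^{p+1}N^{-\nu}\) makes, on some problem, at least
\[
(c_p/A)^{2/(p+1)}\,N^{2(\nu-p)/(p+1)}-1
\]
ascents. For the optimal exponent \(\nu=(3p+1)/2\), this is of order \(N\).

**PROOF.** Parts (i) and (ii) follow from Theorems 4.2 and 5.1 and Proposition 2.1. For (iii), apply Theorem 5.1 with \(b\) equal to the largest number of ascents that the method makes on any of these problems. ∎

## 6. CONCLUDING REMARKS

For smooth convex problems and every order of derivatives, we have determined, up to constants, the best deterministic rate in high dimension that is compatible with a given number of ascents. The basic and the accelerated rates are the two ends of the single formula (1.1). Near a regular solution, descent is compatible with superlinear convergence [3,4]. In the global worst case, each improvement in the order of convergence over the basic method needs a definite number of ascents, and that number is also sufficient.

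Only evaluations of the objective are counted here. The subproblems are solved exactly over the true feasible set, rather than over its linearization as in SQP methods. The algorithm uses \(L\) and \(R\), its constants have not been optimized, and it has not been tested numerically. We do not know whether the lower bound extends to randomized methods, or whether the upper bound remains valid when the constraints can be evaluated only at the same points as the objective.
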